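# Polynomial-Time Segmentation of Sequential Log-Concave Data on Arbitrary Subspaces at Arbitrary Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a minimal amount of sequential order removes the geometric conditions from subspace segmentation. Suppose independent samples are drawn from unknown log-concave distributions spanning $k$ distinct subspaces of $\mathbb R^D$. Suppose also that every segment has length at least two and that each subspace holds at least a fraction $\omega$ of the data. Given $k$, $\omega$ and $\mathrm{poly}(D,1/\omega)$ samples, all subspaces and labels can be recovered exactly, with probability $0.9$, in polynomially many real arithmetic operations. The subspaces may intersect or be nested, and the cost does not depend on their angles or on any condition number. The result extends to distributions with a small-ball bound, and to locally dependent samples with correspondingly longer segments. With noise, balanced groups are segmented with error $\varepsilon$ if every two of them differ in scale by a factor of order $(k/\varepsilon)^2$ along some direction.

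## 1. Introduction

High dimensional data are often described better by several subspaces than by one. Given samples $x_1,\dots,x_N\in\mathbb R^D$ lying on or near unknown subspaces $S_1,\dots,S_k$, subspace segmentation asks for the label $l_t\in\{1,\dots,k\}$ of each sample. Accuracy is measured by the subspace clustering error (SCE), the fraction of wrong labels under the best renaming of the clusters.

In video, motion capture and drill core data the samples arrive in order, and the label is constant over runs, which we call segments. Tierney, Guo and Gao [1] built this structure into Ordered Subspace Clustering (OSC) and found that it outperformed methods which ignore the order. Their theorems concern the convergence of the solver. They leave open which segmentation problems the order makes solvable, and how much order is needed.

This paper answers both questions for distributions that obey a small-ball bound, a class which includes all log-concave distributions. Assume that the samples are independent, that every segment has length at least two and that each label has frequency at least $\omega$. The segments may come in any order. With $k$, $\omega$ and the small-ball constant known, we prove the following.

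1. **Covariances (Theorem 1).** With no separation assumption, a short list containing every group's second moment matrix, up to a polynomial factor in every direction, can be found in polynomial time.
2. **Noisy segmentation (Theorem 2).** Suppose every two groups differ in scale by a factor $\Delta$ along some direction. For balanced log-concave groups, error $O(k/\sqrt\Delta)$ is attained in time polynomial in $D$, $k$, $\Delta$ and $N$. The error bound does not involve $D$.
3. **Exact recovery (Theorem 3).** Without noise, any distinct subspaces and all labels are recovered exactly in polynomial time.

Each result needs polynomially many samples. The exponents do not grow with $k$, and no bound involves an angle or a condition number. If samples up to $m$ positions apart may be dependent, segments of length $m+2$ suffice. At length $m+1$ the problem contains the unordered one, for which there is strong evidence of hardness.

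Running time counts exact real operations, with symmetric eigendecomposition charged at polynomial cost. The polynomials have high degree. Our procedure differs from OSC, and we make no claim about the OSC objective itself.

## 2. Prior and Related Work

### 2.1 Unordered Data

Sparse Subspace Clustering [2] and Low-Rank Representation [3] express each sample through the others. Their guarantees need independent subspaces or bounds on the affinity between subspaces [4]. Generalised PCA [5] allows arbitrary intersections, but fits polynomials of degree $k$ at cost $D^{O(k)}$.

For Gaussian data on hyperplanes, and for mixtures of linear regressions, the cost has fallen from subexponential [6] to quasi-polynomial [7] in $k$. A recent preprint announces polynomial time for regressions [8]. Sum-of-squares methods cluster separated mixtures [9] and list-decode covariances [10] in an affine invariant way. They require certifiable anti-concentration, and their exponent of $D$ grows with $k$.

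Such growth appears unavoidable without order. Mixtures of thin parallel Gaussians have statistical query complexity $D^{\Omega(k)}$ [11], and $D^{\Omega(\log k)}$ with equal weights [12]. Related mixtures are hard under lattice assumptions [13]. After a constant coordinate is appended, sufficiently thin parallel Gaussians are noisy hyperplanes satisfying our distributional assumptions. These bounds concern learning or detecting the mixture, and we use them only as evidence.

### 2.2 Ordered and Grouped Data

Sharp clustering rates are known for two-state Gaussian hidden Markov models [14]. Spectral methods handle many states when the state means are well conditioned in a fixed feature space [15, 16]. Our assumptions provide no such conditioning.

For mixed regression with batches of samples from one component, Jain et al. [17] allow unknown, component-dependent covariates. They need bounded condition numbers and some batches of size about $\sqrt k$. Higher moment assumptions reduce the batch size to a smaller power [18].

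### 2.3 Techniques

Several ingredients have precedents.

- Extrapolating lag statistics to lag zero is used in variance estimation with jumps [19].
- Two conditionally independent views are known to reveal the features that predict a hidden label [20].
- Alternating polynomial lifting with compression appears in slow feature analysis [21], polynomial networks [22] and implicit moment methods [23].
- The conclusion of Lemma 2 is a form of low-degree multicalibration [24], obtained here without labels.
- Refining a covariance bound in rounds resembles recursive preconditioning [25], and the last step is greedy covering [26].

The main new step is Lemma 3. It isolates the groups close to a given one although the labels are predicted only up to an unknown rotation.

## 3. Ordered Subspace Model

The labels $l_1,\dots,l_N$ are fixed and unknown. Sample $x_t$ has law $P_{l_t}$, which includes any noise. Write $\mathbb E_i$ for expectation under $P_i$, assume second moments are finite, and put
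$$\Sigma_i=\mathbb E_i\,xx^T,\qquad \sigma_i(v)=\sqrt{v^T\Sigma_iv}.$$
Label $i$ has frequency $\pi_i\ge\omega$, so $k\le1/\omega$. The imbalance is $\beta=\max_i\pi_i/\min_i\pi_i$. The assumptions are as follows.

**(A1) Order.** Any two sets of samples more than $m$ positions apart are independent, and every segment has length at least $m+2$.

**(A2) Small ball.** For some $K\ge1$, $\;P_i\big(|\langle v,x\rangle|<s\,\sigma_i(v)\big)\le Ks$ for all $i$, $v$ and $s>0$.

**(A3) Separation.** For some $\Delta\ge1$, every pair of distinct labels can be ordered as $(i,j)$ so that some $v$ has $\sigma_i(v)\le1$ and $\sigma_j(v)=\Delta$.

The algorithms are given $k,m,\omega,K$ and $\Delta$. All three assumptions are invariant under invertible linear maps of the data.

Independent samples correspond to $m=0$. The synthetic experiment of [1] has $m=1$. Repeating each sample of an independent data set $m+1$ times gives an $m$-dependent sequence with segments of length at least $m+1$. Thus $m+2$ cannot be lowered without solving the unordered problem.

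Every real log-concave variable $X$ satisfies $\Pr(|X|<s\sqrt{\mathbb EX^2})\le cs$ for an absolute constant $c$ [27]. Hence (A2) holds with an absolute $K$ for all log-concave laws, including a log-concave signal plus independent Gaussian noise.

Under isotropic noise of variance $\sigma^2$ per coordinate, (A3) holds for a pair if the signal of group $j$ has root mean square at least $\Delta\sigma$ along one unit normal of $S_i$. Some such condition is necessary. Any rule separating $\mathcal N(0,1)$ from $\mathcal N(0,\Delta^2)$ errs with probability $\Omega(1/\Delta)$.

The order is used through the following identity. A *window* is $(x_t,\dots,x_{t+m+2})$, where $t$ is uniform and indices are taken modulo $N$.

**Lemma 1.** *Assume (A1) and $N>2m+2$. For every bounded function $F$,*
$$\mathbb E\big[(m+2)F(x_t,x_{t+m+1})-(m+1)F(x_t,x_{t+m+2})\big]=\sum_i\pi_i\iint F\,dP_i\,dP_i. \tag{1}$$
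*The joint law of $n_0$ independently positioned windows is within total variation $5(m+1)n_0^2/N$ of the law of $n_0$ independent windows.*

*Proof.* Let $F_{ij}=\iint F\,dP_i\,dP_j$. Consider a segment of length $p$ and label $i$, followed cyclically by a segment of label $j$. At a lag $h\in\{m+1,m+2\}$ the two samples are independent. The expectations over positions in this segment therefore sum to $pF_{ii}+h(F_{ij}-F_{ii})$. The combination in (1) cancels the second term and leaves $pF_{ii}$. Summing over segments proves (1).

Two starting points are within cyclic distance $2m+2$ with probability at most $5(m+1)/N$. If no pair is this close, the windows are independent given their positions. ∎

We may therefore analyse the algorithms as if they drew independent windows, and charge for the coupling at the end. From now on, unless stated otherwise, $\mathbb E$ refers to a label $l\sim\pi$ and a sample $x\sim P_l$. The first entry of a window is such a sample.

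## 4. Learning the Subspace Structure

There are two procedures. The first predicts the hidden label from given features. The second uses those predictions to build features at finer scales.

### 4.1 Regression on Hidden Labels

Encode the label as $Y=e_l/\sqrt{\pi_l}\in\mathbb R^k$, so that $|Y|\le\omega^{-1/2}$ and $\mathbb E|Y|^2=k$. Regression of $Y$ on a vector $\psi(x)$ needs the matrix $G=\mathbb E\,\psi Y^T$. This is not observed, but
$$GG^T=\sum_i\pi_i(\mathbb E_i\psi)(\mathbb E_i\psi)^T$$
is given by (1) with $F(x,x')=\psi(x)\psi(x')^T$. The regression can thus be carried out up to a rotation of $\mathbb R^k$.

**Algorithm 1: Iterated regression**

*Require:* a feature map $\phi$ with $|\phi|\le\Phi$, and a tolerance $\tau\in(0,1)$.

1. Set $b=(1+1/\omega)^{3/2}(1+\Phi^2)^{1/2}$, $T=\lceil4kb^2/\tau^3\rceil$, $\lambda=1/(7b^2T)$, $\xi=\lambda^4/(16k)$ and $z_0\equiv0\in\mathbb R^k$.
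2. For $s=0,\dots,T-1$:
   - Put $\psi_s(x)=b^{-1}(1,z_s(x))^{\otimes3}\otimes(1,\phi(x))$, so that $|\psi_s|\le1$.
   - From fresh windows, estimate $C=\mathbb E\,\psi_s\psi_s^T$ and the corresponding $GG^T$ within $\xi$ in operator norm. Call the symmetric estimates $\hat C\succeq0$ and $\hat J$.
   - Keep the $k$ largest eigenvalues of $\hat J$, replace negative ones by zero, and factor the result as $\hat G\hat G^T$ with $k$ columns.
   - Let $z_{s+1}(x)$ be the projection of $\hat G^T(\hat C+\lambda I)^{-1}\psi_s(x)$ onto the ball of radius $\omega^{-1/2}$.
3. Return $z=z_s$ for a uniformly random $s\in\{0,\dots,T-1\}$.

By Hoeffding's inequality, polynomially many windows make all the estimates accurate with probability $1-\tau/2$.

### 4.2 Changing Scale

For a matrix $M\succeq0$ define $\|x\|_M^2=\inf\{c\ge0:xx^T\preceq cM\}$. This equals $x^TM^+x$ on the range of $M$ and is infinite elsewhere. We use two immediate facts:
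$$\Sigma_i\preceq M\ \Rightarrow\ \mathbb E_i\|x\|_M^2\le D,\qquad\quad \mathbb E_i\|x\|_M^2\le c\ \Rightarrow\ \Sigma_i\preceq cM. \tag{2}$$

Fix the following parameters in the order shown, where $c_0$ is a sufficiently large absolute constant:
$$a=\frac{\omega^5}8,\quad n=\Big\lceil\frac{c_0D}{a^2}\Big\rceil,\quad \zeta=\frac{\omega^{20}}{2^{17}n},\quad \Gamma=\frac{K^2D}{\omega^2\zeta^3},\quad \Lambda=\frac{3\Gamma}\zeta,$$
$$\kappa_0=\frac{40K^2nD}{a^2},\quad \kappa=6\kappa_0\Gamma^2k^2D,\quad R^2=D(2k\Lambda+\Delta),$$
$$\Theta=k\big(\sqrt D\,\kappa R^2+\Lambda+\Delta\big),\quad \tau=\frac1{4\Theta},\quad L=\big\lceil10\,\omega^{-4}\log(100k^2)\big\rceil.$$
These numbers and their reciprocals are bounded by fixed polynomials in $D,K,1/\omega,\Delta$.

Each matrix $M$ supplies quadratic features at its own scale:
$$\phi_M(x)=\begin{cases}(u\otimes u,\,0),\quad u=(M^+)^{1/2}x/R,&\text{if }\|x\|_M\le R,\\ (0,\,1)&\text{otherwise.}\end{cases}$$
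For a list $\mathcal L$, let $\phi_{\mathcal L}$ concatenate these maps. Then $|\phi_{\mathcal L}|^2\le|\mathcal L|$, however ill conditioned the matrices are.

**Algorithm 2: Listing second moments**

Start with $\mathcal L$ empty and perform $k$ rounds of the following steps.

1. Run Algorithm 1 on $\phi_{\mathcal L}$ with tolerance $\tau$ to obtain $z$.
2. Perform $L$ trials. In each, draw a fresh anchor $x_0$ and $n$ further fresh samples. Put
$$\mathcal B=\{x:|\langle z(x_0),z(x)\rangle|\ge\omega^3/8\}.$$
Append $M=(2K/a)^2\sum xx^T$ to $\mathcal L$, where the sum runs over those of the $n$ samples that lie in $\mathcal B$.

The list never exceeds $kL$ matrices, so every round has polynomial cost.

### 4.3 Analysis of the Algorithms

**Lemma 2.** *Given independent windows satisfying (1), Algorithm 1 has the following property with probability at least $1-\tau$. There is an orthogonal matrix $O$ such that $q=Oz$ satisfies $|q|\le\omega^{-1/2}$ and*
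$$\big|\mathbb E\,(Y_i-q_i)\,g\big|\le\tau|\theta|\quad\text{for all }i\text{ and all }g=\langle\theta,(1,q)^{\otimes3}\otimes(1,\phi)\rangle. \tag{3}$$
*Consequently, every nonnegative $H=\langle\theta,(1,q)^{\otimes2}\otimes(1,\phi)\rangle$ satisfies*
$$\mathbb E\,Hq_i^2\le\mathbb E_iH+2\tau|\theta|. \tag{4}$$

*Proof.* Suppose all estimates are accurate, and consider one iteration. Put $J=GG^T$ and $J'=\hat G\hat G^T$. By Weyl's inequality, every discarded eigenvalue of $\hat J$ is at most $\xi$ in absolute value. Hence $\|J-J'\|\le2\xi$, and the nuclear norm satisfies $\|J-J'\|_*\le4k\xi$.

The Powers–Størmer inequality [28] states that $\|J^{1/2}-J'^{1/2}\|_F^2\le\|J-J'\|_*$ for positive semidefinite matrices. Also $\|G^T\hat G\|_*=\|J^{1/2}J'^{1/2}\|_*\ge\operatorname{tr}(J^{1/2}J'^{1/2})$. Minimising over orthogonal matrices gives
$$\min_O\|\hat G-GO\|_F^2=\operatorname{tr}J+\operatorname{tr}J'-2\|G^T\hat G\|_*\le4k\xi.$$
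Let $O_{s+1}$ attain this minimum, with $O_0=I$. Write $q^s=O_sz_s$ and $\mathcal E_s=\mathbb E|Y-q^s|^2$.

The matrix $W_\lambda=(C+\lambda I)^{-1}G$ minimises $\mathbb E|Y-W^T\psi_s|^2+\lambda\|W\|_F^2$, and the minimum is at most $k$. Since $\|G\|_F\le1$,
$$\|(\hat C+\lambda I)^{-1}\hat G-W_\lambda O_{s+1}\|_F\le\frac{2\sqrt{k\xi}}\lambda+\frac\xi{\lambda^2}\le\lambda.$$
Projection onto the ball commutes with rotations and cannot increase the distance to $Y$. Therefore
$$\mathcal E_{s+1}\le\mathbb E|Y-W_\lambda^T\psi_s|^2+3k\lambda.$$

Now $q^s=W_0^T\psi_s$ for a matrix with $\|W_0\|_F=b\sqrt k$. Put $V_s=\mathbb E\,\psi_s(Y-q^s)^T$, so $\|V_s\|_F\le2\omega^{-1/2}\le b$. The competitor $W_0+V_s$ has norm at most $2b\sqrt k$ and squared error
$$\mathcal E_s-2\|V_s\|_F^2+\mathbb E|V_s^T\psi_s|^2\le\mathcal E_s-\|V_s\|_F^2.$$
It follows that
$$\mathcal E_{s+1}\le\mathcal E_s-\|V_s\|_F^2+7kb^2\lambda.$$
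As $\mathcal E_0=k$, the average of $\|V_s\|_F^2$ over $s<T$ is at most $2k/T$. By Markov's inequality, the returned stage has $b\|V_s\|_F\le\tau$ except with probability $\tau/2$. Replacing $z$ by $Oz$ acts orthogonally on the lifted vector, which proves (3).

Finally, $\mathbb E\,HY_i^2=\mathbb E_iH$, and so
$$0\le\mathbb E\,H(Y_i-q_i)^2=\mathbb E_iH-\mathbb E\,Hq_i^2-2\,\mathbb E\,(Y_i-q_i)Hq_i.$$
Applying (3) to $g=Hq_i$ proves (4). ∎

Inequality (4) says that $q_i$ is small wherever an available feature is much larger than it is on group $i$. We cannot evaluate $q_i$, because $O$ is unknown. We can evaluate $\langle q(x_0),q(x)\rangle=\langle z(x_0),z(x)\rangle$, and the next lemma shows that this is enough.

A *gauge* is a positive semidefinite quadratic form on a linear subspace, extended by $+\infty$ outside it. Sums of gauges are gauges. Under (A2), a gauge $Q$ with $\mathbb E_iQ>0$ satisfies
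$$P_i(Q<s)\le K\sqrt{Ds/\mathbb E_iQ}. \tag{5}$$
Indeed, if the mean is finite, write $Q$ as a sum of $D$ squared linear forms and apply (A2) to the one with the largest mean. If the mean is infinite, some $v$ orthogonal to the domain of $Q$ has $\sigma_i(v)>0$. Then (A2) gives $Q=\infty$ almost surely.

**Lemma 3.** *Assume (A2) and let $z$ satisfy the conclusion of Lemma 2. Fix a label $j$ and a gauge $Q$ with $\mathbb E_jQ\le1$. Suppose some $H=\langle\theta,\phi\rangle$ with $|\theta|\le\Theta$ satisfies*
$$\min(Q,\Lambda)\le H\le Q.$$
*Put $\mathcal I=\{i:\mathbb E_iQ<3\Gamma^2\}$. With probability at least $\omega^4/10$, one trial of Algorithm 2 produces*
$$\Sigma_j\preceq M\preceq\kappa_0\sum_{i\in\mathcal I}\Sigma_i. \tag{6}$$

*Proof.* Write $\bar Q_i=\mathbb E_iQ$ and $\mathcal U=\{i:\bar Q_i<2\Gamma\}$, so that $j\in\mathcal U\subseteq\mathcal I$. Let $f(x)=\langle q(x_0),q(x)\rangle$, and note that $|f|\le1/\omega$.

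*Step 1: predictors are small on distant groups.* We claim that
$$i\in\mathcal U,\quad\bar Q_h\ge\Gamma(\bar Q_i+1)\quad\Longrightarrow\quad\mathbb E\,\mathbf 1_{l=h}\,q_i^2\le2\zeta. \tag{7}$$
Put $s=(\bar Q_i+1)/\zeta\le\Lambda$. By (4), $\mathbb E\,Hq_i^2\le\bar Q_i+1$, so the region $H\ge s$ contributes at most $\zeta$. On the region $H<s$ we have $Q<s$. By (5), its contribution is at most $\omega^{-1}K\sqrt{D/(\zeta\Gamma)}=\zeta$. This proves (7).

If $i\notin\mathcal U$, then $\bar Q_i\ge\Gamma(\bar Q_j+1)$, and (7) gives $\mathbb E_iq_j^2\le2\zeta/\omega$. Now apply (4) with $q_j^2$ in place of $H$. Since $2\tau\le\zeta$,
$$\mathbb E\,q_j^2q_i^2\le3\zeta/\omega\qquad(i\notin\mathcal U). \tag{8}$$
If $i\in\mathcal U$, then (7) applies to every $h\notin\mathcal I$, and hence
$$\mathbb E\,\mathbf 1_{l\notin\mathcal I}\,q_i^2\le2k\zeta\qquad(i\in\mathcal U). \tag{9}$$
The anchor is independent of $(l,x)$. By Cauchy–Schwarz,
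$$\mathbb E\big[q_j(x_0)^2\,\mathbf 1_{l\notin\mathcal I}\,f(x)^2\big]\le k\sum_i\mathbb E[q_j^2q_i^2]\;\mathbb E[\mathbf 1_{l\notin\mathcal I}\,q_i^2].$$
In every term one factor is controlled by (8) or (9). Summing the other factor with $|q|^2\le1/\omega$ gives
$$\mathbb E\big[q_j(x_0)^2\,\mathbf 1_{l\notin\mathcal I}\,f(x)^2\big]\le k\Big(\frac{3\zeta}{\omega^2}+\frac{2k\zeta}{\omega^2}\Big)\le\frac{5\zeta}{\omega^4}. \tag{10}$$

*Step 2: many anchors capture part of group $j$.* Put $\mu=\mathbb E\,q_jq$ and $\mu'=\mathbb E\,Y_jq$. By (3), $|\mu-\mu'|\le\tau$ and $\mathbb Eq_j\ge\sqrt\omega-\tau$. Thus $|\mu|\ge\mathbb Eq_j^2\ge\omega-2\tau$. Since $\tau\le\omega/10$,
$$\mathbb E_{x_0}\big[q_j(x_0)\sqrt{\pi_j}\;\mathbb E_jf\big]=\langle\mu,\mu'\rangle\ge|\mu|(|\mu|-\tau)\ge\omega^2/2.$$
Call the anchor *good* if the quantity in brackets is at least $\omega^2/4$. That quantity never exceeds $\omega^{-2}$, so an anchor is good with probability at least $\omega^4/4$.

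For a good anchor, both $|q_j(x_0)|$ and $|\mathbb E_jf|$ are at least $\omega^3/4$. The second bound gives $P_j(\mathcal B)\ge\omega^4/8$, and so
$$\Pr(l=j,\ x\in\mathcal B)\ge a. \tag{11}$$
The first bound and (10) give
$$\Pr(x_0\text{ good},\ x\in\mathcal B,\ l\notin\mathcal I)\le5120\,\zeta\,\omega^{-16}\le\frac{\omega^4}{20n}. \tag{12}$$

*Step 3: the sampled matrix.* Fix a good anchor. For each $v$ with $\sigma_j(v)=1$, (A2) and (11) show that the event
$$\{l=j,\ x\in\mathcal B,\ |\langle v,x\rangle|\ge a/(2K)\}$$
has probability at least $a/2$. These events form a class of VC dimension $O(D)$. With probability $0.9$, their empirical frequencies are therefore uniformly accurate to $O(\sqrt{D/n})$ [29, Chapter 8]. For large $c_0$, each event then contains a sample. This gives $v^TMv\ge1$ for all such $v$, that is, $M\succeq\Sigma_j$.

By (2) and Markov's inequality, with probability $0.9$ the sum of $\|x\|_{\Sigma_l}^2$ over the $n$ samples is at most $10nD$. Recall that $xx^T\preceq\|x\|_{\Sigma_l}^2\Sigma_l$. The upper bound in (6) follows if every sample in $\mathcal B$ has its label in $\mathcal I$.

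By (12) and a union bound over the samples, the trial succeeds with probability at least $0.8\,\omega^4/4-\omega^4/20\ge\omega^4/10$. ∎

**Theorem 1.** *Assume (A1) and (A2), with all frequencies at least $\omega$. Suppose $N$ exceeds a fixed polynomial in $D,m,K,1/\omega,\Delta$. With probability at least $0.97$, Algorithm 2 returns in polynomial time a list of $kL$ matrices that contains, for every $j$, a matrix $M$ with*
$$\Sigma_j\preceq M\preceq\kappa\,\Sigma_j.$$
*Here $\kappa$ is polynomial in $D,K,1/\omega$. Assumption (A3) is not needed, and one may set $\Delta=1$.*

*Proof.* Fix $j$. We select one matrix $M_r\succeq\Sigma_j$ from each round. The selection is made only in the analysis. Given $M_1,\dots,M_r$, define
$$Q^{(s)}(x)=\frac{\|x\|^2_{\Sigma_j+M_s/\kappa}}{kD},\qquad Q_r=\sum_{s\le r}Q^{(s)},\qquad\mathcal I_r=\{i:\mathbb E_iQ_r<3\Gamma^2\},$$
with $Q_0=0$. By (2), $\mathbb E_jQ_r\le1$ for $r\le k$.

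We check that Lemma 3 applies to $Q_r$ in round $r+1$. Since $M_s/\kappa\preceq\Sigma_j+M_s/\kappa\preceq2M_s$,
$$\frac{\|x\|_{M_s}^2}{2kD}\le Q^{(s)}(x)\le\kappa\|x\|_{M_s}^2.$$
Let $H^{(s)}$ equal $Q^{(s)}$ where $\|x\|_{M_s}\le R$, and $\Lambda$ elsewhere. The lower bound and $R^2\ge2kD\Lambda$ give $\min(Q^{(s)},\Lambda)\le H^{(s)}\le Q^{(s)}$. The function $H^{(s)}$ is linear in $\phi_{M_s}$, and by the upper bound its coefficient norm is at most $\sqrt D\,\kappa R^2+\Lambda$. Hence $H=\sum_{s\le r}H^{(s)}$ meets the conditions of Lemma 3.

Provided Algorithm 1 succeeds, one of the $L$ trials therefore yields
$$\Sigma_j\preceq M_{r+1}\preceq\kappa_0\sum_{i\in\mathcal I_r}\Sigma_i,$$
except with probability $1/(100k^2)$. Over all labels and rounds these failures have probability at most $0.01$. The calls to Algorithm 1 fail with probability at most $k\tau\le0.01$. For large enough $N$, the coupling of Lemma 1 fails with probability at most $0.01$.

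The sets $\mathcal I_0\supseteq\dots\supseteq\mathcal I_k$ have at most $k$ elements and all contain $j$. Thus $\mathcal I_{r+1}=\mathcal I_r$ for some $r<k$. Write $M=M_{r+1}$. Every $i\in\mathcal I_r$ then has $\mathbb E_iQ^{(r+1)}<3\Gamma^2$, so (2) gives $\Sigma_i\preceq3\Gamma^2kD(\Sigma_j+M/\kappa)$. Consequently
$$M\preceq3\kappa_0\Gamma^2k^2D\,(\Sigma_j+M/\kappa)=\tfrac\kappa2\Sigma_j+\tfrac12M,$$
which proves $M\preceq\kappa\Sigma_j$. ∎

Progress in this proof is counted in excluded groups. A single round may change scale by an arbitrarily large factor, which is why no angle or condition number enters the cost.

## 5. Segmentation

Once the list contains the scale of every group, one more regression separates the labels.

**Algorithm 3: Segmentation procedure**

1. Obtain $\mathcal L$ from Algorithm 2.
2. Run Algorithm 1 on $\phi_{\mathcal L}$ with tolerance $\tau$. Put $w_t=z(x_t)/|z(x_t)|$, with $0/0=0$.
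3. Repeat $k$ times: choose the point $w_t$ whose ball of radius $1/4$ contains the most unassigned points, and make all unassigned points within $1/2$ of it a new cluster.
4. Assign any remaining points arbitrarily.

**Lemma 4.** *Assume (A2) and (A3). If $\mathcal L$ satisfies the conclusion of Theorem 1, and $q$ satisfies that of Lemma 2 for $\phi_{\mathcal L}$, then*
$$\mathbb E\Big|\frac q{|q|}-e_l\Big|^2\le32\,\beta k\sqrt{K/\Delta}.$$

*Proof.* Take $(i,j)$ and $v$ as in (A3), and $M\in\mathcal L$ with $\Sigma_i\preceq M\preceq\kappa\Sigma_i$. Let $H$ equal $\langle v,x\rangle^2$ where $\|x\|_M\le R$, and $\Delta$ elsewhere. This function is linear in $\phi_M$. Since $v^TMv\le\kappa$, its coefficient norm is at most $\kappa R^2+\Delta\le\Theta$.

By (2), $\mathbb E_iH\le1+\Delta D/R^2\le2$. Hence (4) gives $\mathbb E(1+H)q_i^2\le4$. On group $j$, (A2) gives
$$\mathbb E_j\frac1{1+H}\le\frac1\Delta+\int_0^\infty\frac{Ks}\Delta\,\frac{2s}{(1+s^2)^2}\,ds\le\frac{3K}\Delta.$$
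By Cauchy–Schwarz, $|\mathbb E\,Y_jq_i|\le\sqrt{12K/\Delta}$.

By (3), both $\mathbb E\,Y_jq_i$ and $\mathbb E\,Y_iq_j$ are within $\tau$ of $\mathbb E\,q_iq_j$. This symmetry is what permits nested subspaces. As $\tau\le1/(4\sqrt\Delta)$,
$$|\mathbb E\,Y_jq_i|\le\gamma:=4\sqrt{K/\Delta}\qquad\text{for all }i\ne j.$$

Next, $\sum_j\sqrt{\pi_j}\,Y_j=1$ and $\mathbb Eq_i\ge\sqrt{\pi_i}-\tau$. It follows that $\sqrt{\pi_i}\,(1-\mathbb E\,Y_iq_i)\le\gamma\sqrt k+\tau$. Using (3) once more,
$$\mathbb E(Y_i-q_i)^2\le1-\mathbb E\,Y_iq_i+\tau\le2\gamma\sqrt{k/\pi_i}.$$
Finally, $\big|q/|q|-e_l\big|\le2\sqrt{\pi_l}\,|q-Y|$. The required expectation is thus at most $8\gamma k^{3/2}\pi_{\max}/\sqrt{\pi_{\min}}$. Since $k\pi_{\min}\le1$, this is at most $8\gamma\beta k$. ∎

**Lemma 5.** *Let $o_1,\dots,o_k$ be orthonormal, and call $w_t$ bad if $|w_t-o_{l_t}|>1/8$. If there are $B$ bad points, Steps 3 and 4 mislabel at most $3B$ points.*

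*Proof.* Call the other points good. Good points with the same label are within $1/4$ of each other, and those with different labels are more than $1$ apart. A cluster formed in Step 3 therefore contains good points of at most one label.

Call a round *proper* if its ball of radius $1/4$ contains an unassigned good point. Such a round takes all remaining good points of that label, and we match its cluster to that label. Different proper rounds have different labels.

In any other round $r$, the small ball contains $n_r$ unassigned points, all bad. Hence $\sum_rn_r\le B$. By the greedy choice, each label has at most $n_r$ unassigned good points at that time. These rounds therefore take at most $B$ good points in total.

There are as many unmatched labels as rounds that are not proper. Pairing them shows that at most $B$ good points remain unassigned. Adding the bad points gives $3B$. ∎

**Theorem 2.** *Assume (A1)–(A3), with all frequencies at least $\omega$. Suppose $N$ exceeds a fixed polynomial in $D,m,K,1/\omega,\Delta$. Algorithm 3 uses a number of real operations polynomial in $N$ and these parameters. With probability at least $0.95$,*
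$$\mathrm{SCE}\le c_1\,\beta k\sqrt{K/\Delta},$$
*where $c_1$ is an absolute constant.*

*Proof.* The algorithm uses a polynomial number $n_0$ of windows, independent of $N$. Take $N$ so large that the coupling for all of them fails with probability at most $0.01$, and that $3(m+1)n_0\le N/\sqrt\Delta$. By the proof of Theorem 1 and by Lemma 2, the hypotheses of Lemma 4 hold with probability at least $0.96$.

Condition on the windows and on the random choices of the algorithm. Every sample more than $m$ positions from all windows still has law $P_{l_t}$. At most $N/\sqrt\Delta$ samples are closer than this.

Take $o_i=O^Te_i$. By Lemma 4, the expected number of bad points among the distant samples is at most $2048\,\beta k\sqrt{K/\Delta}\,N$. With probability $0.99$ their number is at most one hundred times this bound. Lemma 5 completes the proof. ∎

Separation at one level implies separation at every lower level. For a target error $\varepsilon$ it is thus enough to have, and to run the algorithm with, $\Delta=K(c_1\beta k/\varepsilon)^2$.

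### 5.1 Recovering the Subspaces Exactly

**Theorem 3.** *Assume (A1) and (A2), with all frequencies at least $\omega$. Let $S_i$ be the linear span of the support of $P_i$, and suppose $S_1,\dots,S_k$ are distinct. If $N$ exceeds a fixed polynomial in $D,m,K,1/\omega$, then all subspaces and all $N$ labels can be recovered exactly with probability at least $0.9$. The number of real operations is polynomial in $N$ and these parameters.*

*Proof.* Order any pair so that $S_j\not\subseteq S_i$. Some $v$ is orthogonal to $S_i$ but not to $S_j$, and then $\sigma_i(v)=0<\sigma_j(v)$. Thus (A3) holds for every $\Delta$. Since $\beta\le1/\omega$, a polynomially large $\Delta$ in Theorem 2 gives $\mathrm{SCE}\le\omega/(20D)$.

Every cluster then has at least $\omega N/2$ members, of which a fraction at most $1/(10D)$ is wrong. Draw $D$ members at random. For large enough $N$, with probability at least $0.85$ they all have the correct label and lie more than $m$ positions apart.

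By (A2), $P_i$ gives no mass to any proper subspace of $S_i$. Almost surely, therefore, every such $D$-tuple spans $S_i$. Taking the most frequent span among $O(\log 2k)$ draws per cluster recovers all subspaces with probability $0.95$.

By (A2) again, a sample from $P_j$ almost surely lies in $S_i$ only when $S_j\subseteq S_i$. Assigning each sample to the recovered subspace of least dimension that contains it gives every label correctly. ∎

## 6. Conclusion

Under a small-ball condition and a lower bound on the label frequencies, independent samples in segments of length at least two allow any distinct subspaces to be recovered in polynomial time. Angles and condition numbers do not affect the operation count. With noise, the required separation does not grow with the ambient dimension.

We have not bounded the bit complexity or sought practical exponents, and we report no experiments. It remains open whether general position can replace the quantitative small-ball bound, and whether a convex objective such as OSC can attain a similar guarantee.

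## References

1. S. Tierney, Y. Guo, J. Gao. Segmentation of subspaces in sequential data. arXiv:1504.04090.
2. E. Elhamifar, R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 2013.
3. G. Liu, Z. Lin, Y. Yu. Robust subspace segmentation by low-rank representation. *ICML*, 2010.
4. M. Soltanolkotabi, E. Elhamifar, E. Candès. Robust subspace clustering. *Annals of Statistics*, 2014.
5. R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis (GPCA). *IEEE TPAMI*, 2005.
6. S. Chen, J. Li, Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. arXiv:1912.07629.
7. I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. arXiv:2012.07774.
8. Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.
9. A. Bakshi, I. Diakonikolas, S. Hopkins, D. Kane, S. Karmalkar, P. Kothari. Outlier-robust clustering of Gaussians and other non-spherical mixtures. *FOCS*, 2020.
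10. M. Ivkov, P. Kothari. List-decodable covariance estimation. *STOC*, 2022.
11. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
12. I. Diakonikolas, D. Kane, S. Karmalkar, J. Lee, T. Pittas. On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251.
13. J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
14. I. Kaddouri, M. Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.
15. A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. arXiv:1203.0683.
16. L. Song, A. Anandkumar, B. Dai, B. Xie. Nonparametric estimation of multi-view latent variable models. arXiv:1311.3287.
17. A. Jain, R. Sen, W. Kong, A. Das, A. Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973.
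18. I. Diakonikolas, D. Kane, S. Karmalkar, S. Liu, T. Pittas. Batch list-decodable linear regression via higher moments. arXiv:2503.09802.
19. H.-G. Müller, U. Stadtmüller. Discontinuous versus smooth regression. *Annals of Statistics*, 1999.
20. R. Ando, T. Zhang. Two-view feature generation model for semi-supervised learning. *ICML*, 2007.
21. L. Wiskott, T. Sejnowski. Slow feature analysis: unsupervised learning of invariances. *Neural Computation*, 2002.
22. R. Livni, S. Shalev-Shwartz, O. Shamir. An algorithm for training polynomial networks. arXiv:1304.7045.
23. A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
24. P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. *COLT*, 2022.
25. G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.
26. M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.
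27. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
28. R. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.
29. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
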